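\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{All-or-Nothing Hardness of Input Selection\\ in Boolean Regulatory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulatory network can be driven to a desired steady state by holding some of its genes at their values in that state. In this paper, we determine how well the smallest such set can be approximated in a synchronous Boolean network with $n$ nodes. Clark, Lee, Alomair, Bushnell, and Poovendran showed that it is NP-hard to distinguish an optimum of $0$ from an optimum of $1$. We prove that it is PSPACE-complete to distinguish an optimum of $0$ from an optimum of $n$. This holds even if every node has three regulators, counting itself, and follows one of two fixed rules, each of which is both nested canalyzing and a threshold function. Out-degrees are unrestricted. Hence, unless P=PSPACE, no polynomial-time algorithm has a better worst-case guarantee than controlling every gene. The number three cannot be lowered, since for in-degree two it can be decided in polynomial time whether fewer than $n$ nodes suffice. Nevertheless, for each fixed $\epsilon>0$, distinguishing $0$ from at least $n-n^{\epsilon}$ is PSPACE-hard for networks of in-degree at most two and out-degree at most three. The same is true for unit-weight threshold networks in which each node is purely excitatory or purely inhibitory.
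\end{abstract}

\section{Introduction}
\label{sec:intro}
In a Boolean model of gene regulation, each gene is on or off, and its next state is determined by the current states of its regulators. The attractors of the model represent long-term behaviors of the cell, such as cell types or disease states. A drug or genetic intervention is represented by pinning some genes to constant values. One would like to pin as few genes as possible, while ensuring that the network reaches a chosen fixed point from every initial state.

Clark \emph{et al.}\ \cite{clark} studied this input selection problem and proved that it has no multiplicative approximation unless P=NP \cite[Theorem 1]{clark}. Their theorem rests on the difficulty of telling whether the optimum is zero. On each of their instances a single known node suffices, so the theorem leaves room for algorithms that use somewhat more nodes than necessary. Those instances also contain nodes of unbounded in-degree, with rules outside the threshold and nested canalyzing classes that are common in biological models.

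In this paper, we show that in the worst case nothing can be gained over pinning the whole network, even for very simple rules. All results concern synchronous updates and a fixed-point target, and in-degrees include self-loops. Our contributions are as follows:
\begin{itemize}
\item We prove that it is PSPACE-complete to distinguish networks that need no inputs from networks in which all $n$ nodes must be inputs. Each node has in-degree three and uses one of two rules that are both threshold and nested canalyzing. The out-degree is not bounded.

\item We deduce that, unless P=PSPACE, the best approximation ratio on instances with nonzero optimum is exactly $n$. Under the Exponential Time Hypothesis, distinguishing the two extremes is impossible in time $2^{o(n)}$.

\item We show that in-degree three is the smallest at which this gap is hard, unless P=PSPACE. For in-degree two, a feasible proper subset can be found in polynomial time whenever one exists. The same holds for the unit-weight excitatory and inhibitory networks of \cite{clark}.

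\item For both of these classes, we prove that the gap between $0$ and $n-n^{\epsilon}$ is still PSPACE-hard for every fixed $\epsilon>0$. In the first class we use XOR nodes, and the out-degree is at most three.
\end{itemize}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} gives the model and the problem from which we reduce. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:extensions} treats in-degree two and unit weights, and Section \ref{sec:conclusion} closes with open questions.

\section{Related Work}
\label{sec:related}
A smallest set of pinned nodes that forces a given attractor is also known as a control kernel \cite{kim,borriello}. Pinning a feedback vertex set is sufficient \cite{fiedler,zhu}, and \cite{clark} gives a sufficient condition based on target set selection. Borriello and Daniels \cite{borriello} point out that pinning may create new attractors. In our main construction, every nonempty proper set of pinned nodes does so.

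Hardness results are known for several other notions of control. Finding a control sequence between given states is NP-hard \cite{akutsu07}, as is minimal controllability of conjunctive networks \cite{weiss}. Forcing all fixed points to exhibit a given phenotype is $\Sigma_2^p$-hard; see \cite{akutsu12} and the recent account in \cite{moon}. Bounds on the number of nodes needed for controllability under degree constraints appear in \cite{sun}. For the problem considered here, the closest result is \cite[Theorem 1]{clark}.

A network needs no inputs exactly when it is \emph{nilpotent}, meaning that all trajectories reach the same fixed point \cite{gadouleau}. Nilpotency of automata networks is known to be PSPACE-complete, even for cellular automata on a ring; see \cite{goles} and the related results of \cite{gamard}. For unrestricted rules, replacing NP by PSPACE in the theorem of \cite{clark} is therefore not new, and taking disjoint copies gives a gap of $0$ versus $n^{1-\epsilon}$. To our knowledge, the gaps $n$ and $n-n^{\epsilon}$ have not been obtained before, with or without restrictions on the rules.

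Our proofs use several standard devices. These are dual-rail encoding \cite{goldschlager}, the simulation of an iterated circuit by a network of gates (see \cite{rios}), the precharge-and-evaluate scheme of dynamic logic \cite{krambeck}, and the nilpotency of an XOR ring whose length is a power of two (see \cite{martin}).

\section{Model and Background}
\label{sec:model}
We first recall the model of \cite{clark}, and then establish the hardness of a problem on NAND networks.

\subsection{Regulatory Network Model}
A network has a set $V$ of $n$ nodes and dynamics $\mathbf{x}(t+1)=f(\mathbf{x}(t))$ on $\{0,1\}^V$, where each $f_v$ is given by a Boolean circuit. We write $v(t)$ for $x_v(t)$, and call $v$ \emph{on} or \emph{off} according as this value is $1$ or $0$. The state in which only $v$ is on is denoted $\mathbf{1}_v$. Intervals of times consist of integers. The in-degree of $v$ is the number of nodes that $f_v$ reads, possibly including $v$.

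A \emph{threshold} node is on at time $t+1$ exactly when $\sum_u W_{vu}\,u(t)\ge T_v$, for given real weights $W_{vu}$ and threshold $T_v$. A threshold network is a \emph{unit-weight network} if, for each node, the outgoing weights are all $+1$ (excitatory) or all $-1$ (inhibitory). This is the class of \cite[Section IV-C]{clark}. A \emph{nested canalyzing} node inspects its regulators in a fixed order. The first regulator that takes its designated value decides the output, and there is a default output if none does.

Let $\mathbf{x}^*$ be a fixed point of $f$. \emph{Pinning} a set $S\subseteq V$ means imposing $v(t)=x_v^*$ for all $v\in S$ and $t\ge0$.

\begin{definition}
The collection $\mathcal{C}$ consists of the sets $S$ such that, when $S$ is pinned, every trajectory reaches $\mathbf{x}^*$.
\end{definition}

We always have $V\in\mathcal{C}$.

\subsection{Recurrence of NAND Networks}
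\label{subsec:nand}
Fix a PSPACE-complete language $\mathcal{L}$ and a deterministic polynomial-space machine that decides it. Encode configurations so that the first bit records acceptance, and let halting configurations be their own successors. From a word $\sigma$ we can then compute, in polynomial time, a string $\xi_0\in\{0,1\}^p$ and a circuit $\nu:\{0,1\}^p\to\{0,1\}^p$ such that the strings $\xi_k=\nu^k(\xi_0)$ behave as follows. If $\sigma\in\mathcal{L}$, the first bit of $\xi_k$ is $1$ for all $k\ge 2^p-1$. If $\sigma\notin\mathcal{L}$, it is $0$ for all $k$.

The \emph{dual-rail code} $\eta^\sharp$ of a string $\eta$ replaces each bit $\eta_i$ by the pair $(\eta_i,\neg\eta_i)$. By De Morgan's laws, each circuit $\Psi$ yields a circuit $\Psi^\sharp$ of AND and OR gates, without constants, that maps $\eta^\sharp$ to $\Psi(\eta)^\sharp$.

\begin{definition}
A \emph{NAND network} has variables $y_1,\ldots,y_m$, where $m\ge2$, and dynamics
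$$y_j(k+1)=\neg\bigl(y_{\lambda(j)}(k)\wedge y_{\mu(j)}(k)\bigr),$$
with $\lambda(1)=\mu(1)=2$. It is \emph{recurrent} if $y_2=1$ infinitely often on every trajectory.
\end{definition}

A NAND network that is not recurrent has a trajectory with $y_2\equiv0$, obtained by discarding an initial segment.

\begin{lemma}
\label{lem:nand}
Deciding whether a NAND network is recurrent is PSPACE-hard.
\end{lemma}

\begin{IEEEproof}
For $\xi\in\{0,1\}^p$ and $0\le\theta<2^p$, let $\Psi(\xi,\theta)=(\nu(\xi),\theta+1)$ if $\theta<2^p-1$, and let $\Psi(\xi,\theta)=(\xi_0,0)$ otherwise. Every orbit of $\Psi$ enters the cycle $\{(\xi_k,k):0\le k<2^p\}$. The first bit is zero throughout this cycle if and only if $\sigma\notin\mathcal{L}$.

Define two monotone functions of a string $Y$ of $2p$ pairs. Let $\alpha(Y)=1$ when every pair contains a $1$ and the second entry of the first pair is $1$. Let $\beta(Y)=1$ when some pair is $(1,1)$. Then $\alpha(Y)=1$ and $\beta(Y)=0$ hold together exactly when $Y$ is the code of a string with first bit $0$.

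Two layers of NAND gates can compute an AND, an OR, or a copy. Hence there is a polynomial-size NAND circuit in which each layer reads only the preceding layer, and whose last layer, numbered $D$, computes $\Psi^\sharp$, $\alpha$, and $\beta$. Identify its inputs with the outputs of $\Psi^\sharp$, and let $Y(k)$ be the state of these nodes. For all $k\ge0$,
$$Y(k+D)=\Psi^\sharp(Y(k)),\quad y_\alpha(k+D)=\alpha(Y(k)),\quad y_\beta(k+D)=\beta(Y(k)).$$
Add three nodes with
\begin{equation}
\label{eq:three}
y_3(k+1)=\neg y_\beta(k),\quad y_2(k+1)=\neg\bigl(y_\alpha(k)\wedge y_3(k)\bigr),\quad y_1(k+1)=\neg y_2(k).
\end{equation}

If $y_2$ is eventually $0$, then for all large $k$ the string $Y(k)$ encodes a string with first bit $0$. Sampling every $D$ steps gives an orbit of $\Psi$, and so $\sigma\notin\mathcal{L}$. Conversely, suppose $\sigma\notin\mathcal{L}$. Set $Y(0)=(\xi_0,0)^\sharp$, and initialize layers $1,\ldots,D-1$ by evaluating the circuit on $Y(0)$. Then $Y(k)$ encodes $\Psi^{\lceil k/D\rceil}(\xi_0,0)$ for all $k$, and $y_2$ is eventually $0$.
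\end{IEEEproof}

\section{Hardness of Input Selection}
\label{sec:main}
This section states the main theorem and describes the reduction. We then analyze the two possible behaviors of the constructed network.

\subsection{Problem Formulation and Complexity}
The input selection problem is to find a set $S^*\in\mathcal{C}$ of minimum size. Our hard instances have the following form.

\begin{definition}
\label{def:ring}
In a \emph{latch ring}, the nodes are cyclically ordered, and $v^-$ denotes the predecessor of $v$. Each node has an \emph{inhibitor} $\iota(v)\notin\{v,v^-\}$ and is of one of two types:
\begin{align*}
\text{valve:}\quad f_v(\mathbf{x})&=(x_v\vee x_{v^-})\wedge\neg x_{\iota(v)},\\
\text{relay:}\quad f_v(\mathbf{x})&=x_{v^-}\vee(x_v\wedge\neg x_{\iota(v)}).
\end{align*}
The desired fixed point is $\mathbf{x}^*=\mathbf{0}$.
\end{definition}

Both rules are nested canalyzing. They are also the threshold functions $x_v+x_{v^-}-2x_{\iota(v)}\ge1$ and $x_v+2x_{v^-}-x_{\iota(v)}\ge1$, respectively.

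\begin{theorem}
\label{thm:main}
Every latch ring on $n$ nodes satisfies $|S^*|=0$ or $|S^*|=n$. Deciding which of the two holds is PSPACE-complete.
\end{theorem}

The proof is completed in Section \ref{subsec:proof}. The first assertion is a consequence of the following lemma.

\begin{lemma}
\label{lem:allnothing}
In a latch ring, $\mathcal{C}\subseteq\{\emptyset,V\}$.
\end{lemma}

\begin{IEEEproof}
If $\emptyset\ne S\ne V$, then some node $v\notin S$ has its successor in $S$. In the state $f(\mathbf{1}_v)$, exactly $v$ and its successor are on. Hence $\mathbf{1}_v$ is a fixed point when $S$ is pinned.
\end{IEEEproof}

It remains to show that nilpotency of latch rings is hard. No nodes are pinned in the analysis below. We will use three consequences of Definition \ref{def:ring}, usually without comment:
\begin{itemize}
\item If $v$ and $v^-$ are off at time $t$, then $v$ is off at time $t+1$.
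\item If $\iota(v)$ is off at time $t$, then $v(t+1)=v(t)\vee v^-(t)$.
\item If $\iota(v)$ is on at time $t$, then a valve turns off, while a relay \emph{copies} its predecessor: $v(t+1)=v^-(t)$.
\end{itemize}
In particular, a relay is always on one step after its predecessor is on.

\subsection{Mapping NAND Networks to Latch Rings}
\label{subsec:mapping}
Given a NAND network with $m$ variables, let $L=9m+4$. Variable $y_j$ is represented by a block of seven nodes,
$$B_j=(a_j,u_j,g_j,h_j,o_j,z_j,z_j').$$
The ring has $n=16m+22$ nodes, in the cyclic order
$$r,\ \underbrace{e_0,e_1,e_2,\ B_1,\ldots,B_m,\ a_{m+1},c,d,d',\ a_{m+2}}_{\text{the machine}},\ \gamma,\ w_1,\ldots,w_L,\ b,\ s,\ q_1,\ldots,q_6.$$
The types and inhibitors are listed in Table \ref{tab:ring}. We call $a_1,\ldots,a_{m+2}$ the \emph{anchors}.

\begin{table}[!ht]
\centering
\caption{Types and Inhibitors in the Latch Ring}
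\label{tab:ring}
\begin{tabular}{|c|c||c|c|}
\hline
\textbf{Valve} & \textbf{Inhibitor} & \textbf{Relay} & \textbf{Inhibitor}\\
\hline
$e_0$ & $e_2$ & $e_1,\ e_2,\ z_j,\ z_j',\ d',\ b,\ s$ & $r$\\
$a_1,\ldots,a_{m+2}$ & $s$ & $g_j$ & $z_{\lambda(j)}$\\
$u_j,\ c$ & $d$ & $h_j$ & $z'_{\mu(j)}$\\
$\gamma$ & $o_1$ & $o_j$ & $z_j$\\
$w_1,\ldots,w_L$ & $s$ & $d$ & $d'$\\
$q_1,\ldots,q_6$ & $r$ & $r$ & $s$\\
\hline
\end{tabular}
\end{table}

In words, the pair $(c,d)$ is a clock. While $r$ is on and $s$ is off, the blocks simulate the NAND network, and $o_1$ keeps the valve $\gamma$ closed for as long as $y_2=0$. Once activity passes $\gamma$, it turns on $s$ and then $r$, and these two nodes switch each other off. We will show that a bounded number of such rounds erases the entire ring.

The machine reads no outside nodes other than $r$ and $s$. The next three lemmas hold for arbitrary sequences of values supplied for these two nodes.

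\begin{lemma}
\label{lem:clock}
At times $t\ge1$, the pair $(c,d)$ makes the transitions $10\to11\to01\to00$. From $00$, it moves to $10$ if $a_{m+1}$ is on and remains at $00$ otherwise. For every $t\ge0$, the node $d$ is off at time $t$ or at time $t+2$.
\end{lemma}

\begin{IEEEproof}
We claim that $d(t+1)=c(t)$ for $t\ge1$. This can fail only if $d(t)=1$ and $c(t)=d'(t)=0$. In that case $d(t-1)=0$, since $d'$ is a relay. It follows that $c(t-1)=1$, and therefore $c(t)=1$, a contradiction. The transitions now follow from the rule for $c$. Finally, $d(t)=1$ gives $d(t+2)=c(t+1)=0$.
\end{IEEEproof}

\begin{lemma}
\label{lem:flood}
Let $1\le j\le m+1$. Suppose that $a_j(t)=1$ and that $s$ is off during $[t,t+8]$. Then each node between $a_j$ and $a_{j+1}$ is on at some time in $[t,t+8]$, and $a_{j+1}(t+9)=1$.
\end{lemma}

\begin{IEEEproof}
The anchor $a_j$ stays on. By Lemma \ref{lem:clock}, the valve that follows it is on at time $t+1$ or $t+3$. This valve is followed by at most five relays, which turn on in succession. The next anchor then turns on and stays on while $s$ is off.
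\end{IEEEproof}

\subsection{Simulation of the NAND Network}

\begin{lemma}
\label{lem:sim}
Suppose that, from time $t$ onward, $r$ and all anchors are on and $s$ is off. Suppose also that $d(t)=0$ and $c(t)=u_j(t)=1$ for all $j$.
\begin{enumerate}
\item[(i)] The same conditions hold at time $t+4$, and $z_j(t+4)=1$ for all $j$.
\end{enumerate}
If in addition $z_j(t)=1$ for all $j$, we call $t$ \emph{aligned}. In that case:
\begin{enumerate}
\item[(ii)] $o_j(t+1)=h_j(t)$ and $h_j(t+4)=\neg\bigl(h_{\lambda(j)}(t)\wedge h_{\mu(j)}(t)\bigr)$ for all $j$.
\item[(iii)] If $h_2(t+4)=0$, then $g_1$ is on during $[t+5,t+8]$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We measure time from $t$. At times $0,\ldots,4$, the node $d$ takes the values $0,1,1,0,0$, while $c$ and each $u_j$ take the values $1,1,0,0,1$. Passing along the relays gives
$$g_j(1)=g_j(2)=1,\quad h_j(2)=h_j(3)=1,\quad o_j(3)=1,\quad z_j(4)=1.$$
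This proves (i).

For (ii), the inhibitor $z_j$ is on at time $0$, so $o_j(1)=h_j(0)$. Since $r$ is on, $z_j(2)=z_j'(3)=h_j(0)$. From $u_j(2)=0$ and $g_j(2)=1$ we obtain $g_j(3)=\neg z_{\lambda(j)}(2)$. Since $h_j(3)=1$,
$$h_j(4)=g_j(3)\vee\neg z'_{\mu(j)}(3)=\neg h_{\lambda(j)}(0)\vee\neg h_{\mu(j)}(0).$$

For (iii), $h_2(4)=0$ implies $g_2(3)=0$. As $u_2(3)=0$, we get $g_2(4)=0$ and then $h_2(5)=0$. Time $4$ is aligned, so $o_2(5)=h_2(4)=0$, and hence $o_2(6)=0$. Thus $z_2$, which is the inhibitor of $g_1$, is off at times $6$ and $7$. The node $g_1$ is on at times $5$ and $6$ because $u_1(4)=u_1(5)=1$. It therefore remains on at times $7$ and $8$.
\end{IEEEproof}

\begin{proposition}
\label{prop:no}
If the NAND network is not recurrent, then $\emptyset\notin\mathcal{C}$.
\end{proposition}

\begin{IEEEproof}
Take a trajectory $y$ with $y_2\equiv0$. Run the machine alone with $r\equiv1$ and $s\equiv0$, from a state in which time $0$ is aligned and $h_j(0)=y_j(0)$. By Lemma \ref{lem:sim}, $h_j(4k)=y_j(k)$ for all $k$, and $g_1$ is on from time $5$ onward. Hence $o_1$ is on from time $7$ onward.

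Extend the machine state at time $7$ to the whole ring by turning $r$ on and all other outside nodes off. By induction, $o_1$ keeps $\gamma$ off, the nodes from $w_1$ to $q_6$ stay off, and $r$ stays on, so the machine continues the same run. This trajectory never reaches $\mathbf{0}$.
\end{IEEEproof}

\subsection{Convergence from Arbitrary Initial States}
We now prove the converse. We begin with trajectories on which $s$ is on only finitely often.

\begin{lemma}
\label{lem:stall}
If the NAND network is recurrent, then every trajectory on which $s$ is eventually off reaches $\mathbf{0}$.
\end{lemma}

\begin{IEEEproof}
While $s$ is off, $r$ cannot turn off. After discarding an initial segment, we may therefore assume that $s\equiv0$ and that $r$ is constant. If any of $\gamma,w_1,\ldots,w_L,b$ were ever on, then $s$ would later turn on. These nodes are thus always off. Note also that an anchor stays on once it is on.

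Suppose first that $r\equiv1$. Either $e_2(0)=1$, or else $e_0(1)=1$ and $e_2(3)=1$. Hence $a_1$ turns on, and by Lemma \ref{lem:flood} so do all anchors. One step later, every $u_j$ agrees with $c$, and it continues to do so. Lemmas \ref{lem:clock} and \ref{lem:sim}(i) give an aligned time $t$. By Lemma \ref{lem:sim}(ii), the values $h_j(t+4k)$ form a trajectory of the NAND network. Recurrence gives $h_1(t+4k)=0$ for some $k$. Then $o_1(t+4k+1)=0$, and $\gamma$ turns on, a contradiction.

We conclude that $r\equiv0$. Every $q_i$ is then always off, since otherwise $r$ would turn on. Suppose that some machine node is ever on. Either it is an anchor, or only relays separate it from the next anchor. By Lemma \ref{lem:flood}, $a_{m+2}$ is therefore eventually on. Since $\gamma$ stays off, $o_1$ must be on at all sufficiently large times.

It follows that $z_1$, $z_1'$, and $a_2$ turn on. By Lemma \ref{lem:flood}, so do $a_{m+1}$ and all the remaining $z_j$ and $z_j'$. These nodes stay on because $r\equiv s\equiv0$. The relays $g_1,h_1,o_1$ now copy their predecessors, so $o_1(t+3)=u_1(t)$ for large $t$. But $d$ is on infinitely often by Lemma \ref{lem:clock}, and so $u_1$ is off infinitely often. This contradiction shows that the machine is off as well.
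\end{IEEEproof}

We next describe the rounds. Call a time \emph{clear} if all $w_i$ and $q_i$ are off, and \emph{idle} if it is clear and $r=s=b=0$. Call it a \emph{release time} if $s=b=1$, $r=0$, and all $q_i$ are off.

\begin{lemma}
\label{lem:round}
The following hold on every trajectory.
\begin{enumerate}
\item[(i)] Let $\tau$ be a release time and let $\rho=\tau+7$. Then $s$ is on during $[\tau,\rho+1]$. The node $r$ is off during $[\tau,\rho-1]$ and on at times $\rho$ and $\rho+1$. The time $\rho+2$ is idle.
\item[(ii)] Let $t_0$ be idle, and let $\tau$ be the first later time at which $s$ is on. Then $\tau$ is a release time, $\tau\ge t_0+L+2$, and $r$ is off during $[t_0,\tau]$.
\item[(iii)] If $s$ is on infinitely often, then there is an idle time.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) While $r$ is off, $b$ and $s$ stay on, and $q_i$ turns on at time $\tau+i$ and stays on. Thus $r$ first turns on at time $\rho$. Each $w_i$ is off one step after $s$ is on. At time $\rho+1$, the nodes $b$ and $q_i$ are off, while $r(\rho+1)=q_6(\rho)=1$ and $s(\rho+1)=b(\rho)=1$. At the next step, $r$, $s$, and $b$ all copy a zero, and every $w_i$ and $q_i$ is inhibited.

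(ii) The $q_i$ and $r$ cannot turn on before $s$ does. Activity takes at least $L+2$ steps to pass through $w_1,\ldots,w_L,b,s$. Finally, $b(\tau-1)=1$, and $b$ stays on because $r$ is off.

(iii) Once $s$ is on, it stays on until $r$ is on, and the chain $q_1,\ldots,q_6$ ensures that this happens. The time after one with $r=s=1$ is clear. We now consider each value of $(r,s,b)$ at a clear time $t$. By (i), it is enough to find an idle time or a release time.
\begin{itemize}
\item $000$, $011$, $001$: In the first case $t$ is idle. In the other two, $t$ or $t+1$, respectively, is a release time.
\item $100$: Let $\tau$ be the next time at which $s$ is on. During $[t,\tau]$, the node $r$ is on, the $q_i$ are off, and $b$ copies $w_L$. We have $b(\tau-1)=1$, so $w_L$ is on at time $\tau-2$, and it stays on through time $\tau$. Hence $b(\tau)=b(\tau+1)=s(\tau+1)=1$. Also $r(\tau+1)=q_6(\tau)=0$, and the $q_i$ are off at time $\tau+1$. Thus $\tau+1$ is a release time.
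\item $010$: The node $s$ stays on, and $b$ and the $w_i$ stay off, until $r$ turns on at time $t+7$. Time $t+8$ is clear with value $100$.
\item $110$, $111$: Time $t+1$ is clear, with value $000$ or $010$, respectively.
\item $101$: At time $t+1$ the value is $110$, and both $q_6$ and $w_L$ are off. Hence $t+2$ is idle.
\end{itemize}
This covers all eight cases.
\end{IEEEproof}

The next lemma shows that a round either erases the ring or prepares the following round to do so.

\begin{lemma}
\label{lem:erase}
Let $t_0$ be idle, let $\tau$ be the first later time at which $s$ is on, and let $\rho=\tau+7$. If $e_0$ or $e_1$ is on at time $t_0$, then $\mathbf{x}(\rho+2)=\mathbf{0}$. Otherwise $e_0(\rho+2)=1$.
\end{lemma}

\begin{IEEEproof}
Lemma \ref{lem:round} determines $r$ and $s$ on $[t_0,\rho+1]$. If $e_0$ and $e_1$ are off at time $t_0$, then they stay off through time $\rho$. Hence $e_2(\rho+1)=e_1(\rho)=0$. Since $r(\rho+1)=1$, we get $e_0(\rho+2)=1$.

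Now suppose that $e_0$ or $e_1$ is on at time $t_0$. As $\rho+2$ is idle, we need only show that the machine and $\gamma$ are off at that time.

\emph{The nodes $e_i$.} The node $e_1$ is on during $[t_0+1,\rho]$. Thus $e_2$ is on during $[t_0+2,\rho+1]$, and $e_0$ is off during $[t_0+3,\rho+2]$. The two steps with $r$ on then switch off $e_1$ and $e_2$ in turn.

\emph{The anchors.} We have $a_1(t_0+3)=1$. Let $t_1=t_0+9m+3$, so that $\tau\ge t_0+L+2=t_1+3$. By Lemma \ref{lem:flood}, the anchors $a_1,\ldots,a_{m+1}$ are on during $[t_1,\tau]$. All anchors are off during $[\tau+1,\rho+2]$. The same lemma shows that every $z_j$ and $z_j'$ has turned on by time $t_1$, and these nodes stay on through time $\rho$. Consequently,
\begin{equation}
\label{eq:copy}
\text{$g_j$, $h_j$, and $o_j$ copy their predecessors at all times in $[t_1,\rho]$.}
\end{equation}

\emph{The clock.} The valves $u_j$ and $c$ share an inhibitor. Their predecessors are on at time $t_1$ and agree during $[t_1,\rho+1]$. Hence $u_j=c$ during $[t_1+1,\rho+2]$. By Lemma \ref{lem:clock}, $c$ is on at some time in $[\tau-2,\tau+1]$, and $c$, $d$, and all $u_j$ are off during $[\tau+4,\rho+2]$.

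\emph{The valve $\gamma$.} By (\ref{eq:copy}), the pulse of $c$ just found puts $o_1$ on at some time in $[\tau+1,\tau+4]$. At the next step $\gamma$ is off. It stays off through time $\rho+2$ because $a_{m+2}$ is off.

\emph{The remaining relays.} By (\ref{eq:copy}), the nodes $g_j$, $h_j$, and $o_j$ are off from times $\tau+5$, $\tau+6$, and $\tau+7=\rho$, respectively, through time $\rho+2$. The two steps with $r$ on then switch off $z_j$ and $d'$ by time $\rho+1$, and $z_j'$ by time $\rho+2$. None of them turns on again in this interval, since their predecessors remain off.
\end{IEEEproof}

\begin{proposition}
\label{prop:yes}
If the NAND network is recurrent, then $\emptyset\in\mathcal{C}$.
\end{proposition}

\begin{IEEEproof}
Suppose that $s$ is on infinitely often along some trajectory. By Lemma \ref{lem:round}, there is an idle time, and each idle time begins a round that ends at another idle time. By Lemma \ref{lem:erase}, the state is $\mathbf{0}$ after at most two rounds. Then $s$ stays off, a contradiction. Hence $s$ is eventually off on every trajectory, and Lemma \ref{lem:stall} applies.
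\end{IEEEproof}

\subsection{Proof of the Main Theorem and Consequences}
\label{subsec:proof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:allnothing} gives $|S^*|\in\{0,n\}$. The ring of Section \ref{subsec:mapping} can be constructed in polynomial time. By Propositions \ref{prop:no} and \ref{prop:yes}, it has $|S^*|=0$ exactly when the NAND network is recurrent. Hardness thus follows from Lemma \ref{lem:nand}. The condition $\emptyset\in\mathcal{C}$ can be tested in polynomial space by simulating $2^n$ steps from each initial state.
\end{IEEEproof}

\begin{corollary}
\label{cor:approx}
Assume that P $\ne$ PSPACE. Consider a polynomial-time algorithm that returns a set in $\mathcal{C}$ for every network of in-degree at most three whose rules are both threshold and nested canalyzing. It returns $V$ on infinitely many instances with $|S^*|=0$, and on infinitely many with $|S^*|=1$. In particular, the best approximation ratio on instances with $|S^*|\ge1$ is exactly $n$.
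\end{corollary}

\begin{IEEEproof}
The algorithm must return $V$ whenever $|S^*|=n$. If it returned $V$ on only finitely many latch rings with $|S^*|=0$, it would decide the problem of Theorem \ref{thm:main}. Next, add a separate node $v$ with $f_v(\mathbf{x})=x_v$. This node must be pinned, so the optimum becomes either $1$ or the new number of nodes, and the same argument applies. Returning $V$ attains the ratio $n$.
\end{IEEEproof}

The problem can be solved in time $3^n$ times a polynomial, by inspecting the $2^{n-|S|}$ states for each set $S$. Because our reduction has linear size, only the base of this exponential is likely to be improvable. The Exponential Time Hypothesis (ETH), together with the sparsification lemma, implies that 3-SAT with $N$ variables and $M$ clauses cannot be decided in time $2^{o(N+M)}$ \cite{ipz}.

\begin{corollary}
Under ETH, no algorithm distinguishes $|S^*|=0$ from $|S^*|=n$ on latch rings in time $2^{o(n)}$.
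\end{corollary}

\begin{IEEEproof}
Given a 3-SAT formula, create for each of its $2N$ literals a node and a partner node that negate each other. Let $Y(k)$ be the state of the literal nodes. Let $\alpha(Y)=1$ when each complementary pair of literals and each clause contains a $1$. Let $\beta(Y)=1$ when some complementary pair is $(1,1)$. Compute each function by a layered NAND tree of size $O(N+M)$, and add the nodes (\ref{eq:three}).

If $y_2$ is eventually $0$, then $Y(k)$ encodes a satisfying assignment for large $k$. Conversely, the code of a satisfying assignment stays constant when each partner starts at the opposite value, and then $y_2$ is eventually $0$. The resulting latch ring has $O(N+M)$ nodes, and $|S^*|=n$ exactly when the formula is satisfiable.
\end{IEEEproof}

\section{Extensions to In-Degree Two and Unit Weights}
\label{sec:extensions}
Latch rings have in-degree three and use weights of magnitude two. In this section, we show that the exact gap becomes easy for in-degree two and for unit-weight networks. We then show that a gap of $n-n^\epsilon$ remains hard for both.

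\subsection{Limits of the Exact Gap}

\begin{proposition}
\label{prop:easy}
For networks of in-degree at most two, and for unit-weight networks, one can decide in polynomial time whether $|S^*|<n$. If so, one can also find a set in $\mathcal{C}\setminus\{V\}$.
\end{proposition}

\begin{IEEEproof}
If $f_v(\mathbf{x}^*\oplus\mathbf{1}_v)=x_v^*$ for some $v$, then $V\setminus\{v\}\in\mathcal{C}$. Assume that there is no such node.

In a unit-weight network, every node must then have a positive self-loop. All nodes are therefore excitatory, and the dynamics are monotone under any pinning. Let $v$ be a node that is not pinned. If $x_v^*=0$, then the set of states $\mathbf{x}\ge\mathbf{x}^*\oplus\mathbf{1}_v$ is invariant. If $x_v^*=1$, the same holds with the inequality reversed. Neither set contains $\mathbf{x}^*$, so $\mathcal{C}=\{V\}$.

For in-degree two, complement variables so that $\mathbf{x}^*=\mathbf{0}$. Each $f_v$ is then one of
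$$x_v,\qquad x_v\vee x_u,\qquad x_v\wedge\neg x_u,\qquad x_v\oplus x_u\qquad(u\ne v).$$
Suppose that $S\in\mathcal{C}$ and that $U=V\setminus S$ is nonempty. No node of $U$ has either of the first two rules, since it could never turn off. For each $u\in U$, the state $\mathbf{1}_u$ is not fixed under pinning, so some $v\in U$ has $f_v=x_v\oplus x_u$. Following these edges gives a cycle $Z\subseteq U$ of XOR nodes that read only nodes of $Z$. As $Z$ evolves on its own, $V\setminus Z\in\mathcal{C}$.

It therefore suffices to list the cycles of XOR nodes, which are disjoint when self-loops are ignored, and to test whether the linear map on one of them is nilpotent.
\end{IEEEproof}

\subsection{Hardness of a Nearly Total Gap}

\begin{theorem}
\label{thm:near}
For every fixed $\epsilon\in(0,1)$, it is PSPACE-hard to distinguish $|S^*|=0$ from $|S^*|\ge n-n^\epsilon$ in each of the following classes:
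\begin{enumerate}
\item[(a)] networks of in-degree at most two and out-degree at most three;
\item[(b)] unit-weight networks.
\end{enumerate}
\end{theorem}

Lemma \ref{lem:allnothing} is not available here, so we need a computation that cannot be made to accept by pinning. We use the notation of Section \ref{subsec:nand}.

\begin{lemma}
\label{lem:controller}
Given $\sigma$ and a positive integer $L$, one can construct, in time polynomial in $|\sigma|+\log L$, a network with one external signal $\omega$, an output node $\kappa$, and a \emph{rest state} in which $\kappa=0$. It has the following properties.
\begin{enumerate}
\item[(i)] The rest state is fixed when $\omega=0$. If $\omega$ is eventually $0$, then every trajectory reaches the rest state.
\item[(ii)] If $\sigma\in\mathcal{L}$ and $\omega=1$ infinitely often, then every trajectory has arbitrarily late runs of $L$ consecutive times with $\kappa=1$.
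\item[(iii)] If $\sigma\notin\mathcal{L}$ and the network starts at rest, then $\kappa\equiv0$ for every signal $\omega$, even if any set of nodes is pinned at its rest values.
\end{enumerate}
It is a unit-weight network with in-degree and out-degree at most two. The signal $\omega$ is read once, with weight $+1$, and $\kappa$ is not read.
\end{lemma}

\begin{IEEEproof}
Let $\Theta$ be the least power of two with $\Theta\ge2^p+L$. We build a layered circuit whose inputs are $\omega$, a counter $\theta\in\{0,\ldots,\Theta-1\}$, and a string $Y\in\{0,1\}^{2p}$. It has three parts.

The \emph{timer} uses AND, OR, NOT, and copy gates. It outputs $\theta^+=0$ if $\theta=0$ and $\omega=0$, and $\theta^+=\theta+1\bmod\Theta$ otherwise. On some layer it also computes the indicator $J_0$ of the event $(\theta,\omega)=(0,1)$, and the indicator $K_0$ of $\theta\ne0$.

The \emph{guard} occupies the next two layers and consists of the four gates
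$$K_1=K_0\wedge\neg J_0,\quad J_1=\neg J_0;\qquad K_2=K_1,\quad J_2=\neg J_1.$$
No other gates read $J_0$ or $J_1$.

The \emph{data part} uses only AND, OR, and copy gates. It outputs, coordinatewise,
\begin{equation}
\label{eq:data}
Y^+=\bigl(K_2\wedge\nu^\sharp(Y)\bigr)\vee\bigl(J_2\wedge\xi_0^\sharp\bigr).
\end{equation}
The constant $\xi_0^\sharp$ only determines which coordinates read $J_2$.

By inserting copy gates outside the guard, we arrange that all outputs lie on one layer $D$ and that all fan-outs are at most two. We also arrange that each circuit input is read by a single copy gate, and that each NOT gate of the timer is the only reader of its input. Every node is then purely excitatory or purely inhibitory, and every gate is a threshold function with weights $\pm1$.

Identify the outputs $\theta^+,Y^+$ with the inputs $\theta,Y$. Without pinning, the values of $\theta$ and $Y$ at time $t+D$ are the outputs of the circuit on its inputs at time $t$. Finally, attach a delay line and a layered OR tree to the first coordinate $Y_1$. For a fixed delay $D'$, their output satisfies
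\begin{equation}
\label{eq:window}
\kappa(t+D')=Y_1(t)\vee\cdots\vee Y_1(t+D-1).
\end{equation}
The rest state is obtained by evaluating all gates at $\theta=0$, $Y=\mathbf{0}$, and $\omega=0$. At rest, $J_1=1$. The other guard nodes, the data part, the delay line, and the OR tree are all $0$.

(i) The rest state is fixed by construction. Suppose $\omega$ is eventually $0$. In each residue class of times modulo $D$, the counter reaches $0$ and stays there, after which (\ref{eq:data}) gives $Y=\mathbf{0}$. All other nodes then reach their rest values.

(ii) There are arbitrarily late times $t$ with $\theta(t)=0$ and $\omega(t)=1$. Otherwise, the counter would eventually stay at $0$ in every residue class, and the next occurrence of $\omega=1$ would give such a time. For any such $t$, we have $Y(t+jD)=\xi_{j-1}^\sharp$ for $1\le j\le\Theta$. Thus $Y_1(t+jD)=1$ for $2^p\le j\le\Theta$, and (\ref{eq:window}) gives the required run.

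(iii) Whatever nodes are pinned, $J_2$ and $K_2$ are never on together. Indeed, $J_2$ is off at times $0$ and $1$. If $J_2(t+2)=1$, then $J_1(t+1)=0$. So $J_1$ is not pinned, and $J_0(t)=1$. This forces $K_1(t+1)=0$ and $K_2(t+2)=0$.

We claim that for each $t$ there is a $k$ with $Y(t)\le\xi_k^\sharp$. For $t<D$, no change has reached layer $D$, so $Y(t)=\mathbf{0}$. The data part is monotone, and pinning its gates can only lower its outputs. Hence, if $Y(t)\le\xi_k^\sharp$, then (\ref{eq:data}) and the preceding paragraph give $Y(t+D)\le\xi_{k+1}^\sharp$ or $Y(t+D)\le\xi_0^\sharp$. This proves the claim. Since $\sigma\notin\mathcal{L}$, we obtain $Y_1\equiv0$, and so $\kappa\equiv0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:near}]
In both cases, we add nodes $v_1,\ldots,v_L$ and at most two other nodes to the network of Lemma \ref{lem:controller}. The target $\mathbf{x}^*$ is the rest state with all new nodes off. Since $n-L$ is bounded by a polynomial in $|\sigma|+\log L$, we can choose a power of two $L\ge4$, polynomial in $|\sigma|$, for which $n-L\le n^\epsilon$. We show that $\emptyset\in\mathcal{C}$ if $\sigma\in\mathcal{L}$, and that otherwise every set in $\mathcal{C}$ contains $v_1,\ldots,v_L$.

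(a) Use $v_L$ as the signal $\omega$, and let
\begin{align*}
v_1(t+1)&=v_1(t)\oplus\zeta(t), & v_i(t+1)&=v_i(t)\oplus v_{i-1}(t)\quad(i\ge2),\\
\pi(t+1)&=v_L(t)\oplus v_{L-2}(t), & \zeta(t+1)&=\pi(t)\wedge\kappa(t).
\end{align*}
The degree bounds hold. Without pinning, $\pi(t+1)=v_L(t+2)$, and therefore
\begin{equation}
\label{eq:zeta}
\zeta(t)=v_L(t)\wedge\kappa(t-1)\qquad(t\ge2).
\end{equation}

Let $\sigma\in\mathcal{L}$, and suppose that $v_L$ is on infinitely often. By (ii) and (\ref{eq:zeta}), there are $L$ consecutive steps at which $(v_1,\ldots,v_L)$ is multiplied by $I+P$, where $P$ is the cyclic shift. Over the field with two elements, $(I+P)^L=I+P^L=0$. Thus all $v_i$ turn off, and by (\ref{eq:zeta}) they stay off, a contradiction. Hence $v_L$ is eventually off. The identity $v_{i-1}(t)=v_i(t+1)\oplus v_i(t)$ shows that every $v_i$ is eventually off, and then so are $\pi$ and $\zeta$. By (i), the trajectory reaches $\mathbf{x}^*$.

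Let $\sigma\notin\mathcal{L}$, and suppose that $S$ omits some $v_i$. Choose the least such $i$, and start from $\mathbf{x}^*\oplus\mathbf{1}_{v_i}$. If $i>1$, then $v_{i-1}$ is pinned at $0$. If $i=1$, then $\zeta\equiv0$ by (iii). In either case $v_i$ stays on, so $S\notin\mathcal{C}$.

(b) Let $\omega$ be a new node, and let
$$v_i(t+1)=v_i(t)\wedge\neg\kappa(t),\qquad \omega(t+1)=v_1(t)\vee\cdots\vee v_L(t).$$
This is a unit-weight network in which $\kappa$ is inhibitory and the new nodes are excitatory. No $v_i$ ever turns on.

Let $\sigma\in\mathcal{L}$. If some $v_i$ stayed on forever, then so would $\omega$, and (ii) would cause $\kappa$ to switch $v_i$ off. Hence all new nodes are eventually off, and (i) applies. If $\sigma\notin\mathcal{L}$ and $v_i\notin S$, then (iii) shows that $v_i$ stays on from the initial state $\mathbf{x}^*\oplus\mathbf{1}_{v_i}$. Thus $S\notin\mathcal{C}$.
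\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:conclusion}
We have shown that input selection in synchronous Boolean networks has the largest possible hardness gap. It is PSPACE-complete to tell whether no node or every node must be pinned, already for two three-input rules that are both threshold and nested canalyzing. For in-degree two and for unit-weight networks, this exact question is easy, but a gap of $n-n^\epsilon$ remains PSPACE-hard. These results are consistent with the algorithms of \cite{clark}, whose guarantees compare the output with the optimum of a sufficient condition rather than with $|S^*|$.

Two questions remain open. Our latch rings contain nodes of large out-degree, and we do not know whether the exact gap is hard when both degrees are bounded. The reduction also relies on $r$ and $s$ switching off simultaneously, so determining the largest hard gap under asynchronous updates would require a different argument.

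\end{document}
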